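\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}

\title{How Many Features Does the Cone Test Need\\ in Local Gaussian Process Search?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local Gaussian process emulators select $n$ runs greedily by variance reduction. Sung, Gramacy and Haaland screen the candidates with an angle computed from $D$ eigenfunctions of the kernel. We ask how large $D$ must be for the variances behind this test to have small relative error on every sub-design, however closely its points are spaced. Take the Gaussian correlation function, without nugget, on a fixed compact subset of $\R^d$ with nonempty interior. For eigenfunctions there is a sharp threshold at $D=n^d/d!$ as $n\to\infty$. For $d\ge2$, order $n^d$ is also necessary for Nystr\"om features and for every other approximation lying below the kernel. In contrast, $O(n)$ independent sample paths of the process suffice with high probability. This order is optimal; the constant depends on $d$, the domain and the accuracy. The main step shows that the expected supremum of $Y(X)^T\Phi(X,X)^{-1}Y(X)$ over all $n$-point designs has order $n$, with no logarithmic factor. For Mat\'ern correlation of smoothness $\nu$, no finite $D$ works once $n\ge2\lfloor\nu\rfloor+2$.
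\end{abstract}

\section{Introduction}

Expensive computer simulations are often replaced by emulators, and Gaussian process (GP) models are the usual choice. Exact GP prediction from $N$ runs takes order $N^3$ operations. \cite{ga} avoid this cost by predicting at each location $x$ from a sub-design of $n\ll N$ runs, adding at each stage the run that most reduces the predictive variance at $x$. Much of the work then lies in the search. It has been accelerated by following rays from $x$ \citep{gh} and by updating a partial Cholesky factor \citep{huan}.

\cite{sgh} instead discard candidates in advance. Their feature approximation method maps each input to $\R^D$ by the leading eigenfunctions of the kernel, and keeps the candidates whose projected features lie in a cone. Their justification is an approximate identity with no error bound, and they leave the choice of $D$ open. An error bound does not follow from Mercer's theorem. That theorem controls absolute errors, whereas the search compares variances that tend to zero as the design fills in, and it divides by quantities that are equally small.

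In this paper we ask whether one finite set of features can serve \emph{all} designs, and how many features this takes. For the Gaussian correlation function without nugget, on a fixed domain, the answer depends strongly on the features. Eigenfunctions need asymptotically $n^d/d!$, and for $d\ge2$ Nystr\"om features also need order $n^d$. Independent draws from the GP itself need only order $n$.

Several related guarantees are known. For a given set of $N$ points, a Gaussian projection of dimension $O(n\log N)$ preserves all $n$-term combinations \citep{bddw}, but this bound grows as the design is refined. Spectral guarantees for random Fourier features concern a fixed data set and a kernel matrix with a positive ridge \citep{avron,emm}. The closest results that are uniform over a continuum of inputs come from compressive learning. There, order $n^2d$ Fourier features, up to logarithms, suffice for \emph{separated} mixtures of $n$ components \citep{gbkt,bg}. \cite{gvh} prove entropy bounds linear in $n$ for positive mixtures, normalized about one fixed mixture. Kriging errors are signed combinations of points that may be arbitrarily close, so neither result covers them. One could truncate the kernel and apply sketching bounds for polynomial maps \citep{zk}. Those bounds contain the logarithm of the degree, which here must be at least $n$. Our bound is linear in $n$ and needs no separation, ridge or sign condition, although its constant grows quickly with $d$.

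Section \ref{sec:prelim} defines the accuracy required of the features. Section \ref{sec:main} states the results and a cone test that reproduces the exhaustive search. Section \ref{sec:examples} evaluates the lower bounds in the two settings studied by \cite{sgh}, and Section \ref{sec:discussion} discusses limitations. All proofs are in the Appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Gaussian Process Model}

Let $Y$ be a centered GP with unit variance and correlation function
\[
\Phi(x,y)=\exp(-|x-y|^2/2).
\]
Any separable Gaussian correlation takes this form after the coordinates are rescaled. We use this kernel everywhere except in Proposition \ref{prop:matern}. The input domain $\Omega\subset\R^d$ is compact, contains a ball about the origin, and lies in $\{|x|\le L\}$. For a finite set $X\subset\Omega$, the predictive variance at $x$ is
\[
V(x\mid X)=1-\Phi(x,X)\Phi(X,X)^{-1}\Phi(X,x),
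\]
with $V(x\mid\emptyset)=1$. It is positive for $x\notin X$. Given a sub-design $X_j$ of size $j$, the greedy search adds the candidate $u$ that maximizes
\[
R(u)=V(x\mid X_j)-V(x\mid X_j\cup\{u\}).
\]

\subsection{Feature Approximation and the Cone Test}

A \emph{feature map} is a function $U:\Omega\to\R^D$. Write $U(X)$ for the matrix with columns $U(t)$, $t\in X$. Let $C_X(t)$ be the component of $U(t)$ orthogonal to these columns, and put $V_U(x\mid X)=\|C_X(x)\|^2$. Let $\vartheta(u)$ be the angle between $C_{X_j}(x)$ and $C_{X_j}(u)$, taken to be $\pi/2$ if either is zero. Theorem 2 of \cite{sgh} approximates $R(u)$ by
\begin{equation}\label{eq:RU}
R_U(u)=\|C_{X_j}(x)\|^2\cos^2\vartheta(u)=V_U(x\mid X_j)-V_U(x\mid X_j\cup\{u\}).
\end{equation}
We measure the quality of $U$ by its \emph{distortion}
\[
\varepsilon_n(U)=\sup\left\{\left|\frac{V_U(x\mid X)}{V(x\mid X)}-1\right|:\ X\subset\Omega,\ |X|\le n,\ x\in\Omega\setminus X\right\}.
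\]
Small distortion is essentially equivalent to uniform accuracy of \eqref{eq:RU}, and it makes a slightly widened cone safe.

\begin{prop}\label{prop:cone}
(a) Suppose $\varepsilon_n(U)\le\epsilon<1$, $j<n$, and $x,u\in\Omega\setminus X_j$. Then $|R_U(u)-R(u)|\le2\epsilon V(x\mid X_j)$. If $R(u)\ge\delta$, then
\begin{equation}\label{eq:cone}
\|C_{X_j}(x)\|^2\sin^2\vartheta(u)\le(1+\epsilon)\{V(x\mid X_j)-\delta\}.
\end{equation}
Every $u$ satisfying \eqref{eq:cone} has $V(x\mid X_j\cup\{u\})\le\frac{1+\epsilon}{1-\epsilon}\{V(x\mid X_j)-\delta\}$.

(b) If $|R_U(u)-R(u)|\le\epsilon V(x\mid X_j)$ for all $j\le n$, all $X_j$ and all $x,u\in\Omega\setminus X_j$, then $\varepsilon_n(U)\le\epsilon$.
\end{prop}

\section{The Number of Features}\label{sec:main}

\subsection{Eigenfunction and Nystr\"om Features}

Let $\lambda_1\ge\lambda_2\ge\cdots$ and $\varphi_1,\varphi_2,\ldots$ be the eigenvalues and orthonormal eigenfunctions of the integral operator with kernel $\Phi$ on $L_2(\Omega)$. The features proposed by \cite{sgh} are
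\[
U_D=(\sqrt{\lambda_1}\varphi_1,\ldots,\sqrt{\lambda_D}\varphi_D)^T.
\]
They do work for all designs at once, but only beyond a sharp threshold.

\begin{theorem}\label{thm:eigen}
Fix $d\ge1$, $\Omega$ and $\eta\in(0,1)$, and let $n\to\infty$ with $D=D(n)$. Then
\[
\varepsilon_n(U_D)\to\begin{cases}0&\text{if }D\ge(1+\eta)\,n^d/d!,\\ 1&\text{if }D\le(1-\eta)\,n^d/d!.\end{cases}
\]
\end{theorem}

The lower bound comes from $n+1$ nearby points on a line. Their prediction error is essentially one derivative of order $n$. The eigenfunctions reach that derivative only after passing through almost all derivatives of lower order.

One might hope to do better with another measure or with well-placed landmarks. Call $U$ \emph{dominated} if $\Phi(x,y)-U(x)^TU(y)$ is a positive semidefinite kernel. This class includes truncated Mercer expansions under any measure, Nystr\"om features \citep{ws}, pivoted Cholesky features and truncated Taylor expansions.

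\begin{theorem}\label{thm:dominated}
Let $d\ge2$ and $n\ge1$. Every dominated map $U:\Omega\to\R^D$ satisfies
\begin{equation}\label{eq:dominated}
\varepsilon_n(U)\ge1-D\Big/\binom{\lceil n/2\rceil+d}{d}.
\end{equation}
Adapting to the design does not help in the dense limit. Fix $n$ and $D$, and let $X_N\subset\Omega$ be designs whose fill distance in $\Omega$ tends to zero. Let $U^N:X_N\to\R^D$ be dominated on $X_N$, and let $\epsilon_N$ be its distortion over $X\cup\{x\}\subseteq X_N$, $|X|\le n$. Then $\liminf\epsilon_N$ is at least the right side of \eqref{eq:dominated}.
\end{theorem}

Here the difficult sub-designs are small rings. For instance, predict at $(h,0)$ from $(-h,0)$ and $(0,\pm h)$. To leading order the error is $h^2(\partial_1^2-\partial_2^2)Y(0)$. In general, $2m$ points on an ellipse isolate a derivative of order $m$. As the ellipse varies, these derivatives spread evenly over all derivatives of that order.

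\subsection{Sample Path Features}

The remedy is to allow errors of both signs. Let $Y_1,\ldots,Y_D$ be independent copies of $Y$, and put
\begin{equation}\label{eq:paths}
U(x)=D^{-1/2}(Y_1(x),\ldots,Y_D(x))^T.
\end{equation}
Then $U(x)^TU(y)$ is an ensemble estimate of $\Phi(x,y)$. Its accuracy over all designs is governed by how atypical one sample path can look on $k$ points chosen after seeing it. Define
\[
Q(X)=Y(X)^T\Phi(X,X)^{-1}Y(X),\qquad Q_k=\sup_{X\subset\Omega,\ |X|\le k}Q(X).
\]
For a fixed $X$ of size $k$, $Q(X)$ is $\chi^2_k$. On a fixed domain, optimizing over $X$ costs only a constant factor.

\begin{theorem}\label{thm:Q}
There are constants $c_d,C_d>0$, depending only on $d$, such that for all $k\ge1$,
\[
k\le\E Q_k\le C_d\,k\log(2+L^d/k).
\]
If $\Omega=\{|x|\le L\}$, then also $\E Q_k\ge c_d\,k\log(2+L^d/k)$.
\end{theorem}

The proof extends the sample path to $\C^d$. We show that $Q(X)$ is bounded by the energy of the path on a union of $O(k)$ lattice cubes, each connected component of which contains a point of $X$. This uses the $\bar\partial$ estimate of \cite{hormander} with a singular weight, a device due to \cite{bombieri} and familiar from interpolation in Fock spaces \citep{bo}. Our weight is built from the predictive variance of $X$ itself, under a longer lengthscale, and this is what removes the need for separation. Connectedness then removes the logarithm, as in the theory of greedy lattice animals \citep{cggk}.

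\begin{theorem}\label{thm:paths}
There is a constant $C_d$ with the following property. Let $n\ge1$, $\epsilon,\alpha\in(0,1)$ and
\[
D\ge C_d\,\epsilon^{-2}\left\{n\log(2+L^d/n)+\log(2/\alpha)\right\}.
\]
With probability at least $1-\alpha$, the features \eqref{eq:paths} satisfy
\begin{equation}\label{eq:rip}
(1-\epsilon)\Phi(X,X)\preceq U(X)^TU(X)\preceq(1+\epsilon)\Phi(X,X)
\end{equation}
for all $X\subset\Omega$ with $|X|\le n+1$, and hence $\varepsilon_n(U)\le\epsilon$.

Conversely, every feature map with $\varepsilon_n(U)<1$ has $D\ge n+1$, and every continuous one has $D\ge(d+1)\lceil n/2\rceil$.
\end{theorem}

The last bound is the classical one for regular embeddings \citep{brs}. The event \eqref{eq:rip} covers all sub-designs, including those chosen by looking at the features. On this event, Proposition \ref{prop:cone} shows that Algorithm \ref{alg} returns the same sub-design as the exhaustive greedy search, for every design and every $x$ outside it, provided ties are broken in the same way. Table \ref{tab} collects the counts.

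\begin{algorithm}[htb]
\caption{Cone search with sample path features.}\label{alg}
\begin{algorithmic}[1]
\State Draw the features \eqref{eq:paths} once, with $D$ as in Theorem \ref{thm:paths}.
\State Given $x$, let $X_1$ consist of the run nearest to $x$.
\For{$j=1,\ldots,n-1$}
\State Let $\delta$ be the largest value of $R$ among a few unused runs near $x$.
\State Among the unused runs satisfying \eqref{eq:cone}, add one that maximizes $R$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{table}[htb]
\centering
\begin{tabular}{lcc}
\toprule
Class of features & Necessary & Sufficient\\
\midrule
Eigenfunctions & $(1-o(1))\,n^d/d!$ & $(1+o(1))\,n^d/d!$\\
Dominated & $(1-\epsilon)\binom{\lceil n/2\rceil+d}{d}$ & $(1+o(1))\,n^d/d!$\\
Continuous & $(d+1)\lceil n/2\rceil$ & $O(n)$\\
\bottomrule
\end{tabular}
\caption{Number of features for which some map in the class has $\varepsilon_n\le\epsilon$. The correlation is Gaussian, and $d\ge2$, $\Omega$ and $\epsilon\in(0,1)$ are fixed.}\label{tab}
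\end{table}

Some smoothness is needed for any finite count to exist.

\begin{prop}\label{prop:matern}
Let $\Phi$ instead be a Mat\'ern correlation function of smoothness $\nu>0$. If $n\ge2\lfloor\nu\rfloor+2$, then $\varepsilon_n(U)\ge1$ for every $D$ and every $U:\Omega\to\R^D$.
\end{prop}

\section{Examples}\label{sec:examples}

We evaluate the bounds at the sizes used by \cite{sgh}, whose searches run to $n=30$. No new simulations are reported.

\subsection{Two-dimensional problem}

For $d=2$, Theorem \ref{thm:dominated} requires at least $136(1-\epsilon)$ dominated features for distortion $\epsilon$. The threshold in Theorem \ref{thm:eigen} has leading term $450$. At the location they examine in detail, \cite{sgh} recover the variances of the exhaustive search with $D=500$ and not with $D=200$. This is consistent with the threshold, although an asymptotic worst-case result does not predict the outcome on their grid.

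\subsection{Six-dimensional problem}

For $d=6$, the binomial coefficient in \eqref{eq:dominated} is $\binom{21}{6}=54{,}264$. This exceeds the $50{,}000$ runs in their design. With their choice $D=300$, every dominated map on $\Omega$ has $\varepsilon_{30}>0.99$, and already $\varepsilon_{11}>2/3$. The small losses that they observe therefore depend on the design, whose points are sparse at this dimension. No dominated map of that size is accurate on all designs.

\section{Conclusion and Discussion}\label{sec:discussion}

For the Gaussian correlation function on a fixed domain, the cone test can be made accurate for all designs at once, and the least number of features has order $n$. Eigenfunctions are optimal for approximating the kernel in mean square, yet for this task they need order $n^d$.

Theorem \ref{thm:Q} has a further consequence. When the mean and correlation are known, the maximum likelihood estimate of the process variance from $k$ runs is $Q(X)/k$. However those runs are chosen from $\Omega$, even with full knowledge of the response, its expectation is at most a constant multiple of the true variance. The constant does not depend on $k$.

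The results have limitations. They count features, in exact arithmetic, and give no bound on the cost of simulating the paths or of searching the cone. The lower bounds use tightly clustered points and need not be attained on a sparse design. Finally, our proof gives $C_d\le(Cd)^{Cd}$ for an absolute constant $C$, so Theorem \ref{thm:paths} identifies the order in $n$ and does not supply a practical value of $D$. We do not know whether $\E Q_k=O(kd)$ on the unit ball with an absolute constant.

\section{Appendices}

\subsection{Proof of Proposition \ref{prop:cone}}

By \eqref{eq:RU}, $\|C_{X_j}(x)\|^2\sin^2\vartheta(u)=V_U(x\mid X_j\cup\{u\})$. This lies between $1-\epsilon$ and $1+\epsilon$ times $V(x\mid X_j\cup\{u\})=V(x\mid X_j)-R(u)$; both vanish if $u=x$. The last two claims of (a) follow. The first follows on applying the distortion bound to both terms of \eqref{eq:RU}. For (b), take $u=x$, so that $R_U(u)=V_U(x\mid X_j)$ and $R(u)=V(x\mid X_j)$. \qed

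\subsection{Notation and Two Lemmas}

Let $\F$ be the Fock space of entire functions on $\C^d$, with
\[
\|f\|^2=\pi^{-d}\int_{\C^d}|f(z)|^2e^{-|z|^2}\,dz.
\]
The monomials $e_\alpha(z)=z^\alpha/\sqrt{\alpha!}$ form an orthonormal basis. The unit vectors $\psi_a(z)=\exp(z\cdot\bar a-|a|^2/2)$ satisfy
\[
\langle f,\psi_a\rangle=e^{-|a|^2/2}f(a),\qquad|\langle\psi_a,\psi_b\rangle|=e^{-|a-b|^2/2}.
\]
For real $x,y$ we have $\langle\psi_x,\psi_y\rangle=\Phi(x,y)$. With $E_X=\operatorname{span}\{\psi_t:t\in X\}$,
\begin{equation}\label{eq:dist}
V(x\mid X)=\min_w\Big\|\psi_x-\sum_{t\in X}w_t\psi_t\Big\|^2,\qquad V_U(x\mid X)=\min_w\|U(x)-U(X)w\|^2.
\end{equation}

Write $f_{(m)}$ for the homogeneous part of degree $m$, and $f_{\le m}$ and $f_{>m}$ for the corresponding sums. Let $\mathcal P_m$ be the polynomials of degree at most $m$, and $p_m=\binom{m+d}{d}$ their dimension. Until Appendix \ref{app:Q}, functions have real coefficients unless stated otherwise.

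If $U$ is dominated, then $\psi_x\mapsto U(x)$ extends to a linear contraction $A:\F\to\R^D$. Conversely, every such contraction defines a dominated map. In this case $V_U\le V$ by \eqref{eq:dist}.

\begin{lemma}\label{lem:tail}
For each $\beta>0$ there is $C=C(\beta,L)$ such that every unit vector $F\in E_X$, with $X\subset\Omega$ and $|X|=k$, satisfies $\sum_{m\ge(1+\beta)k}\|F_{(m)}\|^2\le C2^{-k}$.
\end{lemma}

\begin{proof}
Write $F=\sum_{i=1}^kw_ie^{t_i}$ with $t_i=z\cdot x_i$, so that $m!\,F_{(m)}=\sum_iw_it_i^m$. Let $m\ge k$. Newton's formula for the interpolant of $t^m$ at $t_1,\ldots,t_k$ is
\[
\sum_{r=0}^{k-1}h_{m-r}(t_1,\ldots,t_{r+1})\prod_{i\le r}(t-t_i)=\sum_{l<k}c_l\,t^l,
\]
where $h_{m-r}$ is the complete homogeneous symmetric polynomial, which has $\binom mr$ terms. Thus $c_l$ is a signed sum of at most $\sum_r\binom mr\binom rl\le\binom ml2^{m-l}$ products, each of $m-l$ of the $t_i$. Substituting $t=t_i$ and summing gives
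\[
m!\,F_{(m)}=\sum_{l<k}c_l\,l!\,F_{(l)}.
\]
Multiplication by $t_i$ increases the norm of a homogeneous polynomial of degree $l$ by a factor of at most $L\sqrt{l+1}$. To see this, rotate $x_i$ onto the first axis and use the basis $e_\alpha$. Therefore
\[
\|F_{(m)}\|\le\sum_{l<k}\binom ml^{1/2}\frac{(2L)^{m-l}}{\sqrt{(m-l)!}}\,\|F_{(l)}\|,
\qquad\text{so}\qquad
\|F_{(m)}\|^2\le2^m\sum_{r>m-k}\frac{(4L^2)^r}{r!}.
\]
For any $K\ge1$ the last sum is at most $K^{-(m-k)}e^{4KL^2}$. If $m\ge(1+\beta)k$, the choice $K=4^{(1+\beta)/\beta}$ gives $\|F_{(m)}\|^2\le e^{4KL^2}2^{-m}$. Now sum over $m$.
\end{proof}

The next lemma is a flat limit argument, in the spirit of least polynomial interpolation \citep{dbr}.

\begin{lemma}\label{lem:collapse}
Let $v_0,\ldots,v_q\in\R^d$ be distinct, and suppose $\mathcal P_{m-1}$ can interpolate arbitrary values on $v_1,\ldots,v_q$. Suppose there are weights $w_0\ne0,w_1,\ldots,w_q$ with
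\[
\sum_iw_i(z\cdot v_i)^l=0\quad(0\le l<m),\qquad g(z):=\sum_iw_i(z\cdot v_i)^m\not\equiv0.
\]
If $U$ is dominated, with contraction $A$, and $n\ge q$, then $\|Ag\|^2\ge\{1-\varepsilon_n(U)\}\|g\|^2$.
\end{lemma}

\begin{proof}
For small $h>0$, the point $x=hv_0$ and the set $X=\{hv_1,\ldots,hv_q\}$ lie in $\Omega$. Put $F_h=\sum_iw_ie^{hz\cdot v_i}$. Then $m!\,h^{-m}F_h\to g$ in $\F$, and $F_h/c_h\in\psi_x+E_X$ with $c_h=w_0e^{|x|^2/2}$. Hence $V_U(x\mid X)\le\|AF_h\|^2/c_h^2$.

Choose $\pi_0\in g+\mathcal P_{m-1}$ vanishing at $v_1,\ldots,v_q$, and put $g_h(z)=h^m\pi_0(z/h)$. Then $g_h\perp E_X$ and $g_h\to g$. Hence $V(x\mid X)\ge\langle F_h,g_h\rangle^2/(c_h^2\|g_h\|^2)$. It follows that
\[
1-\varepsilon_n(U)\le\frac{V_U(x\mid X)}{V(x\mid X)}\le\frac{\|AF_h\|^2\|g_h\|^2}{\langle F_h,g_h\rangle^2}\longrightarrow\frac{\|Ag\|^2}{\|g\|^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:eigen}}

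Here $C>1$ depends only on $d$ and $\Omega$ and may change between occurrences. Define $J:\F\to L_2(\Omega)$ by $Jf(x)=\langle f,\psi_x\rangle$. It is injective, and $JJ^*$ is the integral operator with kernel $\Phi$. So there is an orthonormal basis $(f_i)$ of $\F$ with $Jf_i=\sqrt{\lambda_i}\varphi_i$. The vector $U_D(x)$ lists the coordinates of $P_D\psi_x$, where $P_D$ is the projection onto $f_1,\ldots,f_D$. In particular, $\varepsilon_n(U_D)\le1$.

We need two estimates, for $m\ge1$. If $f$ has no terms of degree below $m$, then $|f(x)|^2\le\|f\|^2\sum_{l\ge m}L^{2l}/l!$ on $\Omega$. Hence
\begin{equation}\label{eq:high}
\|Jf\|\le C^m\|f\|/\sqrt{m!}.
\end{equation}
If $f\in\mathcal P_m$, expand it in products of Legendre polynomials on a cube inside $\Omega$. This shows that each monomial coefficient of $f$ is at most $C^m\|Jf\|$ in absolute value. Since $\|z^\alpha\|^2=\alpha!\le|\alpha|!$,
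\begin{equation}\label{eq:low}
\|f_{\le l}\|\le C^m\sqrt{l!}\,\|Jf\|\qquad(l\le m).
\end{equation}
By the min--max principle, \eqref{eq:high} and \eqref{eq:low} give
\begin{equation}\label{eq:eigs}
\lambda_{p_m+1}\le C^m/m!,\qquad\lambda_{p_m}\ge C^{-m}/m!.
\end{equation}

Suppose $D\ge(1+\eta)n^d/d!$. Choose $\beta>0$ with $(1+3\beta)^d<1+\eta$. Put $l=\lceil(1+\beta)(n+1)\rceil$ and $m=\lceil(1+2\beta)n\rceil$. For large $n$ we have $p_m\le D$ and $m-l\ge\beta n/2$.

Let $f$ be a unit vector with $P_Df=0$. Then $\|Jf\|\le C^m/\sqrt{m!}$ by \eqref{eq:eigs}. By \eqref{eq:high}, applied to $f_{>m}$, a bound of the same form holds for $\|Jf_{\le m}\|$. Now \eqref{eq:low} gives $\|f_{\le l}\|\le C^m\sqrt{l!/m!}\to0$. For a unit vector $F\in E_X$ with $|X|\le n+1$, Lemma \ref{lem:tail} yields
\[
|\langle f,F\rangle|\le\|f_{\le l}\|+\|F_{>l}\|\to0,
\]
uniformly in $f$, $F$ and $X$. Thus $\|P_DF\|\to1$ uniformly, and $\varepsilon_n(U_D)\to0$ by \eqref{eq:dist}.

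Suppose instead that $D\le(1-\eta)n^d/d!$. Put $m=\lceil(1-\eta)^{1/d}n\rceil$, so that $D\le p_m$. For the unit vector $g=z_1^n/\sqrt{n!}$ we have $\lambda_D\|P_Dg\|^2\le\|Jg\|^2$. By \eqref{eq:high} and \eqref{eq:eigs},
\[
\|P_Dg\|^2\le C^n\,m!/n!\to0.
\]
Apply Lemma \ref{lem:collapse} with degree $n$, points $v_i=(i,0,\ldots,0)$ and weights $w_i=(-1)^i\binom ni$, $0\le i\le n$. Its polynomial is a nonzero multiple of $g$. So $1-\varepsilon_n(U_D)\le\|P_Dg\|^2\to0$. \qed

\subsection{Proof of Theorem \ref{thm:dominated}}

Let $A$ be the contraction for $U$, and put $\epsilon=\varepsilon_n(U)$. Fix $1\le m\le\lceil n/2\rceil$. Let $\omega=a+\ii b\in\C^d$, with $a,b\in\R^d$ linearly independent. Take the $2m\le n+1$ points and weights
\[
v_r=a\cos(\pi r/m)+b\sin(\pi r/m),\qquad w_r=(-1)^r,\qquad0\le r<2m.
\]
On their ellipse, $\mathcal P_{m-1}$ restricts to the trigonometric polynomials of degree at most $m-1$. These interpolate arbitrary values at $2m-1$ distinct points. Also
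\[
2z\cdot v_r=(z\cdot\omega)e^{-\ii\pi r/m}+(z\cdot\bar\omega)e^{\ii\pi r/m}.
\]
Summing over $r$ shows that $\sum_rw_r(z\cdot v_r)^l$ vanishes for $l<m$. For $l=m$ it is a nonzero multiple of $(z\cdot\omega)^m+(z\cdot\bar\omega)^m$.

Write $(z\cdot\omega)^m=g_1+\ii g_2$, where $g_1,g_2$ have real coefficients. Lemma \ref{lem:collapse} gives $\|Ag_1\|^2\ge(1-\epsilon)\|g_1\|^2$. Replacing $\omega$ by $e^{-\ii\pi/(2m)}\omega$ gives the same bound for $g_2$. Extend $A$ complex-linearly and add the two bounds. Since $(z\cdot\omega)^m=m!\sum_{|\alpha|=m}e_\alpha(\omega)e_\alpha(z)$, we get
\[
\Big\|\sum_{|\alpha|=m}e_\alpha(\omega)Ae_\alpha\Big\|^2\ge(1-\epsilon)\sum_{|\alpha|=m}|e_\alpha(\omega)|^2.
\]
As $d\ge2$, this holds for almost every $\omega$. Integrating against $\pi^{-d}e^{-|\omega|^2}$ gives
\[
\sum_{|\alpha|=m}\|Ae_\alpha\|^2\ge(1-\epsilon)\,\#\{\alpha:|\alpha|=m\}.
\]
This also holds for $m=0$, by taking $x=0$ and $X=\emptyset$. A contraction of rank at most $D$ has $\sum_\alpha\|Ae_\alpha\|^2\le D$. Summing over $m\le\lceil n/2\rceil$ proves \eqref{eq:dominated}.

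For the second claim, let $A_N:\F\to\R^D$ be contractions with $A_N\psi_t=U^N(t)$ on $X_N$. Pass to a subsequence on which $\epsilon_N$ tends to its lower limit $\epsilon_*$ and the $D$ rows of $A_N$ converge weakly. The limit is a contraction $A$, and $A_Nf_N\to Af$ whenever $f_N\to f$ in norm. Given $X$ and $x\notin X$ with $|X|\le n$, approximate these points by points of $X_N$. Since $V$ is continuous at configurations of distinct points,
\[
\Big\|A\Big(\psi_x-\sum_{t\in X}w_t\psi_t\Big)\Big\|^2\ge(1-\epsilon_*)V(x\mid X)\quad\text{for every }w.
\]
So the dominated map $x\mapsto A\psi_x$ has distortion at most $\epsilon_*$, and \eqref{eq:dominated} applies to it. \qed

\subsection{Proof of Theorem \ref{thm:Q}}\label{app:Q}

We use H\"ormander's estimate in the following form. Suppose $\phi(z)-c|z|^2$ is plurisubharmonic on $\C^d$ for some $c>0$. Let $\gamma$ be a $\bar\partial$-closed $(0,1)$-form with $\int|\gamma|^2e^{-\phi}<\infty$. Then there is a function $h$ with
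\begin{equation}\label{eq:hormander}
\bar\partial h=\gamma,\qquad\int|h|^2e^{-\phi}\le\frac2c\int|\gamma|^2e^{-\phi}.
\end{equation}
This is Lemma 4.4.1 of \cite{hormander}, extended to singular weights by the regularization in the proof of Theorem 4.4.2 there.

An \emph{$s$-cube} is a closed cube of the lattice $s\mathbb Z^{2d}$ in $\C^d=\R^{2d}$.

\begin{lemma}\label{lem:local}
There are constants $s,M,C_d$, depending only on $d$, with the following property. For every set $X\subset\C^d$ of $k$ points there is a union $W$ of at most $Mk$ $s$-cubes such that
\begin{enumerate}
\item[(i)] every connected component of $W$ contains a point of $X$;
\item[(ii)] every entire function $G$ agrees on $X$ with some $f\in\F$ satisfying
\[
\|f\|^2\le C_d\int_W|G|^2e^{-|z|^2}\,dz.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the variance of the rescaled design.} Let $Z=X/s$, where $s$ is fixed in Step 3. Let $\Pi$ be the orthogonal projection onto the complex span $E_Z$, and put
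\[
H(a)=\|\Pi\psi_a\|^2,\qquad v(a)=1-H(a),\qquad a\in\C^d.
\]
Choose an orthonormal basis $(g_i)$ of $\F$ whose first $k$ members span $E_Z$. Then
\[
H(a)=e^{-|a|^2}\sum_{i\le k}|g_i(a)|^2,\qquad v(a)=e^{-|a|^2}\sum_{i>k}|g_i(a)|^2.
\]
So $H$ and $v$ are smooth, $\int H=\pi^dk$, and $\log v(a)+|a|^2$ is plurisubharmonic. For $b\in Z$,
\begin{equation}\label{eq:pole}
v(a)\le1-|\langle\psi_a,\psi_b\rangle|^2\le|a-b|^2.
\end{equation}
For any $a,b$ and a suitable phase $\tau$, we have $\|\psi_a-e^{\ii\tau}\psi_b\|^2=2-2e^{-|a-b|^2/2}\le|a-b|^2$. Hence $\sqrt H$ is $1$-Lipschitz, and $|\nabla v|=|\nabla H|\le2$.

\emph{Step 2: the cubes.} Let $O$ be the union of those connected components of $\{v<3/4\}$ that meet $Z$. It is open and contains $Z$. Let $W$ be the union of the $s$-cubes that meet $sO$. Each of them meets a component of $sO$, which lies in $W$ and contains a point of $X$. This proves (i).

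If a unit lattice cube meets $O$, then $H\ge1/8$ on a ball of radius $1/16$ centered in that cube. Each point lies within distance $1/16$ of at most $4^d$ unit lattice cubes. Since $\int H=\pi^dk$, at most $Mk$ cubes meet $O$, where $M$ depends only on $d$.

\emph{Step 3: the weight.} Fix a smooth nonincreasing function $\kappa$ with $\kappa=1$ on $(-\infty,1/4]$ and $\kappa=0$ on $[1/2,\infty)$. On $O$ define
\[
\chi=\kappa(v),\qquad\rho=\chi\log v,
\]
and set both to zero elsewhere. Since $v\ge3/4$ on $\partial O$, both vanish near every point outside $O$. Thus $\chi$ is smooth, and $\rho\le0$.

We claim that $\rho+K|a|^2$ is plurisubharmonic for an absolute constant $K\ge1$. This is a local property, and it is clear near points outside $O$. On $O\cap\{v<1/4\}$ we have $\rho=\log v$, and Step 1 applies. On $O\cap\{v>1/8\}$ we have $\rho=\theta(\ell)$, where $\ell=\log v$ and $\theta(t)=t\kappa(e^t)$. For $t\in[-\log8,0]$ the derivatives $\theta'$ and $\theta''$ are bounded, and
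\[
\theta'(t)=\kappa(e^t)+te^t\kappa'(e^t)\ge0.
\]
The complex Hessian of $\ell$ is at least $-I$, and $|\nabla\ell|\le16$. So the complex Hessian of $\rho$ satisfies
\[
\big(\theta'(\ell)\,\partial_i\bar\partial_j\ell+\theta''(\ell)\,\partial_i\ell\,\bar\partial_j\ell\big)_{ij}\succeq-\{\theta'(\ell)+256|\theta''(\ell)|\}I.
\]
This proves the claim. Now fix $s^2=2dK$ and put
\[
\phi(z)=|z|^2+d\,\rho(z/s).
\]
Then $\phi(z)-|z|^2/2$ is plurisubharmonic, and $\phi(z)\le|z|^2$.

\emph{Step 4: the interpolant.} Let $\chi_s(z)=\chi(z/s)$ and $\gamma=G\,\bar\partial\chi_s$. This form is $\bar\partial$-closed. It is supported in the part of $sO$ where $v(z/s)\ge1/4$. There $e^{-\phi}\le4^de^{-|z|^2}$, and $|\bar\partial\chi_s|$ is bounded by an absolute constant. By \eqref{eq:hormander} there is $h$ with $\bar\partial h=\gamma$ and
\[
\int|h|^2e^{-|z|^2}\le\int|h|^2e^{-\phi}\le C\,4^d\int_W|G|^2e^{-|z|^2}.
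\]
The function $f=\chi_sG-h$ is entire and satisfies the bound in (ii). Near a point $x\in X$ we have $\chi_s=1$, so $h=G-f$ is holomorphic there. By \eqref{eq:pole}, $e^{-\phi}$ is at least a positive multiple of $|z-x|^{-2d}$ near $x$, and this is not integrable in $\R^{2d}$. Hence $h(x)=0$ and $f(x)=G(x)$.
\end{proof}

\emph{Upper bound.} Realize the process as $Y(x)=e^{-|x|^2/2}G(x)$, where $G=\sum_\alpha\xi_\alpha e_\alpha$ and the $\xi_\alpha$ are independent real standard normals. The series is almost surely entire. If $f\in\F$ agrees with $G$ on $X\subset\Omega$, then
\[
|w^TY(X)|=\Big|\Big\langle f,\sum_tw_t\psi_t\Big\rangle\Big|\le\|f\|\,\{w^T\Phi(X,X)w\}^{1/2}
\]
for every real $w$. Therefore $Q(X)\le\|f\|^2$.

Let $\mathcal W$ be the family of unions of at most $Mk$ $s$-cubes that have at most $k$ components, each meeting $\Omega$. By Lemma \ref{lem:local},
\begin{equation}\label{eq:max}
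Q_k\le C_d\max_{W\in\mathcal W}I_W,\qquad I_W=\pi^{-d}\int_W|G|^2e^{-|z|^2}\,dz.
\end{equation}
For fixed $W$, $I_W$ is a quadratic form in $(\xi_\alpha)$. Its eigenvalues $\tau_i$ lie in $[0,1]$, because the integral over all of $\C^d$ gives the identity form. Since $\sum_\alpha|e_\alpha(z)|^2=e^{|z|^2}$, its trace is $\pi^{-d}\operatorname{vol}(W)\le Ms^{2d}k$. Hence
\begin{equation}\label{eq:mgf}
\E e^{I_W/4}\le\prod_i(1-\tau_i/2)^{-1/2}\le\exp(Ms^{2d}k/2).
\end{equation}
The first inequality follows from the finite-dimensional formula by truncating the series and using Fatou's lemma.

It remains to count $\mathcal W$. At most $N_0\le C_d(1+L)^d$ cubes meet $\Omega$. Choose one of them as a root in each component of $W$. There are at most $\{e(N_0+k)/k\}^k$ possible sets of roots. A component with $m$ cubes can be traversed from its root in $2(m-1)$ steps between touching cubes, with $9^d-1$ choices at each step. List these walks in a fixed order of the roots, ending each with a separator. The result is a word of length at most $2Mk$ in $9^d$ letters, which together with the roots determines $W$. Thus
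\[
\log|\mathcal W|\le C_d\,k\log(2+L^d/k).
\]
By Jensen's inequality and \eqref{eq:mgf},
\[
\E\max_{W\in\mathcal W}I_W\le4\log\sum_{W\in\mathcal W}\E e^{I_W/4}\le4\log|\mathcal W|+2Ms^{2d}k.
\]
Together with \eqref{eq:max}, this proves the upper bound.

\emph{Lower bounds.} Any fixed $X$ of size $k$ has $\E Q(X)=k$. Now let $\Omega$ be the ball, which contains $N_1\ge c_dL^d$ points of $\mathbb Z^d$. If $N_1<2k$, the bound $\E Q_k\ge k$ suffices. Otherwise form $k$ disjoint groups of $\lfloor N_1/k\rfloor$ of these points, and let $X$ consist of the maximizer of $Y^2$ in each group. The row sums of $\Phi(X,X)$ are bounded in terms of $d$, so $Q(X)\ge c_d\sum_{t\in X}Y(t)^2$. Distinct lattice points have correlation at most $e^{-1/2}$. By Sudakov's inequality, each of the $k$ terms has expectation at least a constant times $\log\lfloor N_1/k\rfloor$. \qed

\subsection{Proof of Theorem \ref{thm:paths}}

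We use the theorem of \cite{gordon}, combined with Gaussian concentration. Let $S$ be a finite set of unit vectors in a Euclidean space. Let $b=\E\max_{F\in S}\langle\xi,F\rangle$, where $\xi$ is standard normal, and let $\Gamma$ be a standard Gaussian matrix with $D$ rows. Then, with probability at least $1-2e^{-t^2/2}$,
\[
\big|\,\|\Gamma F\|-\sqrt D\,\big|\le b+t+1\qquad\text{for all }F\in S.
\]

Take $S$ to consist of unit vectors $F=\sum_{x\in X}w_x\psi_x$, with real $w$ and $|X|\le n+1$. Jointly over $S$, the variables $\langle\xi,F\rangle$ have the law of $w^TY(X)$, and the vectors $\Gamma F$ have the law of $\sqrt D\,U(X)w$. As $w^TY(X)\le Q(X)^{1/2}$ for such $w$, we have $b\le(\E Q_{n+1})^{1/2}$ for every such $S$.

Let $S$ increase through a countable dense set of pairs $(X,w)$, and use continuity of the paths. With $t^2=2\log(2/\alpha)$, we find that with probability at least $1-\alpha$,
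\[
\left|\frac{\|U(X)w\|}{\{w^T\Phi(X,X)w\}^{1/2}}-1\right|\le\frac{(\E Q_{n+1})^{1/2}+t+1}{\sqrt D}
\]
for all $|X|\le n+1$ and all $w\ne0$. By Theorem \ref{thm:Q}, the right side is at most $\epsilon/3$ when $C_d$ is large enough. This gives \eqref{eq:rip}, and then \eqref{eq:dist} gives $\varepsilon_n(U)\le\epsilon$.

Conversely, if $\varepsilon_n(U)<1$, then the features of any $n+1$ distinct points are linearly independent. So $D\ge n+1$. Suppose also that $U$ is continuous, and take $q=\lceil n/2\rceil$ disjoint open balls $B_i\subset\Omega$. The map
\[
\prod_{i=1}^q\big(B_i\times(0,\infty)\big)\to\R^D,\qquad(u_i,w_i)_i\mapsto\sum_iw_iU(u_i),
\]
is continuous. It is injective, because the difference of two images involves at most $2q\le n+1$ points. Invariance of domain gives $D\ge q(d+1)$. \qed

\subsection{Proof of Proposition \ref{prop:matern}}

Put $q=\lfloor\nu\rfloor+1>\nu$. On the first coordinate axis, let $X^h=\{0,h,\ldots,(q-1)h\}$ and $x^h=qh$. The spectral density is comparable to $(1+|\xi|^2)^{-\nu-d/2}$. Predicting with a $q$th difference gives
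\[
V(x^h\mid X^h)\le C\int\min(1,h|\xi|)^{2q}|\xi|^{-2\nu-d}\,d\xi=C'h^{2\nu}.
\]
The reproducing kernel Hilbert space is the Sobolev space $H^{\nu+d/2}$. In it, a smooth bump of height one and radius $r\le1$ has squared norm $O(r^{-2\nu})$. Hence $V(x\mid X)\ge cr^{2\nu}$ whenever $x$ is at distance at least $r$ from $X$.

Suppose $\varepsilon_{2q}(U)<1$. Then $y_h=C_{X^h}(x^h)$ is nonzero, and $\|y_h\|^2\le2C'h^{2\nu}$. Restrict $h$ to small values of the form $(2q)^{-i}$, and let $\tau>0$. The unit sphere of $\R^D$ is compact, so there are two values $h'<h$ for which $y_{h'}/\|y_{h'}\|$ and $y_h/\|y_h\|$ are within $\tau$.

The set $X=X^{h'}\cup X^h\cup\{x^h\}$ has at most $2q$ points, and $y_h$ lies in the span of $U(X)$. Therefore
\[
V_U(x^{h'}\mid X)\le\tau^2\|y_{h'}\|^2\le2C'\tau^2(h')^{2\nu}.
\]
On the other hand, $x^{h'}$ is at distance $h'$ from $X$, so $V(x^{h'}\mid X)\ge c(h')^{2\nu}$. Letting $\tau\to0$ gives $\varepsilon_{2q}(U)\ge1$, a contradiction. Since $\varepsilon_n$ is nondecreasing in $n$, the result follows. \qed

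\end{document}
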